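# The number of vectors in the Q_BG-value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon Q_BG-value function is known to be the maximum of finitely many linear functions of the joint belief. This report determines how many are needed in the worst case, also when communication is delayed by $k$ steps instead of one. Consider $S$ states, horizon $h$, and $m\ge2$ agents with $q\ge2$ actions and $n$ observations each. For fixed $m$ and $k$, the logarithm of the worst-case number of vectors is

$$(1+o(1))\,S\,h\,(m-1)\,n^k\log q$$

as $S$, $n$ and $h/\log S$ tend to infinity. The upper bound holds for every model. The lower bound uses stationary models with correlated observations. Finally, we consider a fixed model without communication. There the logarithm is $O(h^{\tau+1})$, where $\tau$ is the transcendence degree of the model's probabilities, and for every $\tau$ some model attains this order.

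**Keywords:** Dec-POMDPs, delayed communication, Bayesian games, piecewise linear value functions.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP) [1], several agents with private observations try to maximize a common reward. If the observations are shared after one step, each stage is a Bayesian game (BG), and the optimal payoffs are given by the Q_BG-value function. The underlying dynamic program goes back to Varaiya and Walrand [15] and Hsu and Marcus [5].

Oliehoek, Vlassis and Spaan [11, Theorem 3.1] proved that the finite-horizon Q_BG-value function is piecewise linear and convex (PWLC) over joint beliefs, extending the theorem of Smallwood and Sondik [13]. Their proof chooses a joint BG-policy and one successor vector for each joint observation. A backup can therefore turn $N$ vectors into $q^{mn}N^{n^m}$, which gives a bound doubly exponential in the horizon.

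Later work gave dynamic programs for longer delays [6, 8, 10], PWLC representations over larger statistics [3, 6], and methods that prune dominated vectors from the Q_BG backup [9]. These results do not determine how many vectors survive pruning. For rational models one can also count lattice points, as in parametric optimization [12], but that bound depends on the precision of the data.

Here we replace finiteness by upper and lower bounds whose exponents agree asymptotically, including the leading constant, for every fixed delay. The bounds have three consequences.

- The exponential dependence on the number of observations survives perfect pruning. It compounds over the stages and over the dimensions of the belief space.
- Only $m-1$ of the $m$ agents contribute to the leading term.
- The dependence on the delay is doubly exponential, already with a number of states polynomial in the delay.

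We also find the worst-case order of growth for a fixed model without communication. It can be faster than exponential in $h$, but it is never doubly exponential.

Several ingredients are borrowed. The reduction of a sum of many polyhedral functions to its small partial sums follows Weibel's work on Minkowski sums [16]. Eppstein [4] bounded formulas of sums and convex hulls in the plane. Our lower bounds use the familiar placement of integers on a parabola, and consistency tests between agents like those of [1]. They also use the conversion of real-weighted automata into stochastic ones [14] and telescoping rewards [7].

Section 2 fixes the notation. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the case without communication.

## 2 Model and definitions

**Definition 2.1** A *Dec-POMDP* with $m\ge2$ agents consists of:

- a set of $S$ states;
- finite sets $\mathcal A=\times_i\mathcal A_i$ of joint actions and $\mathcal O=\times_i\mathcal O_i$ of joint observations;
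- transition probabilities $T(s'|s,\mathbf a)$ and observation probabilities $O(\mathbf o|\mathbf a,s')$;
- rewards $R(s,\mathbf a)$.

None of these depends on time. The agents act at stages $0,\dots,h-1$, and the joint observation $\mathbf o^t$ arrives just before stage $t\ge1$. Rewards are summed without discounting.

**Definition 2.2** Let $k\in\{1,2,\dots,\infty\}$. In a *delay-$k$ policy*, the action of agent $i$ at stage $t$ is a function of its own observations $o_i^1,\dots,o_i^t$ and of the joint observations $\mathbf o^1,\dots,\mathbf o^{t-k}$. We write $Q_k^h(b,\mathbf a)$ for the largest expected total reward of such a policy, given the initial joint belief $b$ and the first joint action $\mathbf a$.

Actions need not be shared, because those up to stage $t-k$ can be deduced. For $k=1$, a policy selects one joint BG-policy for each joint history. Thus $Q_1^h$ is the Q_BG-value function of [11] with $h$ stages to go. The case $k=\infty$ is the Dec-POMDP without communication.

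For a PWLC function $f$, let $N(f)$ be the least number of affine functions whose maximum is $f$. We call these functions its *pieces*. On the belief simplex they are the usual vectors. The *region* of a piece is the relatively open set on which it exceeds all other pieces. Restricting the domain cannot increase $N$, and $N(\max_j f_j)\le\sum_jN(f_j)$.

A *cell* of $f_1,\dots,f_r$ is a nonempty intersection of regions, one for each function.

**Lemma 2.1** *The number of cells of $f_1,\dots,f_r$ equals $N(f_1+\dots+f_r)$. In particular, adding a PWLC function cannot decrease $N$.*

**Proof** The cells are open, their union is dense, and the sum is affine on each of them. Take two different cells, with pieces $(\ell_i)$ and $(\ell_i')$. At a point of the first cell we have $\ell_i\ge\ell_i'$ for all $i$, strictly for some $i$. So the two cells give different pieces of the sum. □

All logarithms are natural unless a base is shown.

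## 3 An upper bound for every finite delay

We first bound the number of pieces of a formula of maxima and sums. We then write $Q_k^h$ as such a formula.

### 3.1 Nested maxima and sums have few pieces

Fix positive integers $P_1,Z_1,P_2,Z_2,\dots$. A *formula of level* $0$ is an affine function on $\mathbb R^d$, where $d\ge1$. A *formula of level* $j$ is a function

$$\max_{p\le P_j}\ \sum_{z\le Z_j}f_{p,z},$$

where each $f_{p,z}$ is a formula of level $j-1$.

**Lemma 3.1** *A formula of level $J$ has at most $\prod_{j\le J}(eP_jZ_j)^d$ pieces.*

**Proof** Let $\nu_j$ be the largest number of pieces of a sum of $d$ formulas of level $j$. Then $\nu_0=1$. Appendix A shows that a sum of $r\ge d$ formulas of level $j$ has at most $\binom rd\nu_j$ pieces.

A sum of $d$ formulas of level $j$ is a maximum of $P_j^d$ functions, each of which is a sum of $dZ_j$ formulas of level $j-1$. Hence

$$\nu_j\le P_j^d\binom{dZ_j}{d}\nu_{j-1}\le(eP_jZ_j)^d\,\nu_{j-1}.$$

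The zero function is a formula of every level, so a single formula has at most $\nu_J$ pieces. □

### 3.2 One agent drops out of the leading term

In a single BG, it is well known that one agent can be optimized separately for each of its observations. The next proof applies this idea to all stages at once, although for $k>1$ the stages overlap.

**Theorem 3.1** *Suppose that every agent has at most $q$ actions and $n$ observations. For all finite $k$, all $h$ and all $\mathbf a$,*

$$\log N\big(Q_k^h(\cdot,\mathbf a)\big)\le(S-1)(h-1)\Big[\big((m-1)n^k+n^{k-1}\big)\log q+m\log n+2\Big].\tag{3.1}$$

**Proof** The case $S=1$ is trivial. Otherwise, identify the belief simplex with a subset of $\mathbb R^d$, where $d=S-1$.

Let $o_{-m}^t$ denote the observations of agents $1,\dots,m-1$ at stage $t$. Arrange all observation sequences in a tree that branches successively on

$$o_m^1,\ o_{-m}^1,\ o_m^2,\ o_{-m}^2,\ \dots,\ o_m^{h-1},\ o_{-m}^{h-1}.$$

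The value of a policy is a sum over the leaves. The term of a leaf is the expectation of the total reward times the indicator of that observation sequence. It is linear in $b$, and it depends on the policy only through the actions taken along the sequence.

Regard a policy as a collection of decision variables, one for each agent, each stage $t\ge1$, and each value of the agent's information. Put $p=\max(t-k,0)$, and attach the variables of stage $t$ to the tree as follows.

- A variable of an agent $i<m$ goes to the node $(\mathbf o^1,\dots,\mathbf o^p)$ specified by its information. Each such node receives at most $(m-1)n^k$ variables of stage $t$.
- A variable of agent $m$ goes to the node $(\mathbf o^1,\dots,\mathbf o^p,o_m^{p+1})$. Each such node receives at most $n^{k-1}$ variables of stage $t$.

A variable affects only the leaves below its node, so the maximization over it can be moved down to that node. Each node then maximizes over its own variables and sums over its children.

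This expresses $Q_k^h(\cdot,\mathbf a)$ as a formula of level $2(h-1)$ with

$$\prod_jP_j\le q^{(h-1)((m-1)n^k+n^{k-1})},\qquad\prod_jZ_j\le n^{m(h-1)}.$$

Lemma 3.1 gives (3.1). □

## 4 A matching lower bound

In this section each agent has actions $0,\dots,q-1$ and observations $0,\dots,n-1$, where $q,n\ge2$. We first describe a class of payoffs that Dec-POMDPs can implement. We then obtain many pieces along one segment of beliefs, and finally along many independent directions.

### 4.1 Scores can be realized by Dec-POMDPs

**Definition 4.1** A *score of size $r$* is a function on sequences of any length $H\ge1$ of the form

$$\Phi(\mathbf o^1,\mathbf a^1,\dots,\mathbf o^H,\mathbf a^H)=g\,A_{\mathbf a^H}B_{\mathbf o^H}\cdots A_{\mathbf a^1}B_{\mathbf o^1}\,v.$$

Here $A_{\mathbf a}$ and $B_{\mathbf o}$ are real $r\times r$ matrices, $g$ is a row vector, and $v$ is a column vector.

In other words, a score is computed by $r$ registers that are updated linearly. By direct sums and Kronecker products, sizes add when scores are added and multiply when scores are multiplied.

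We write $\mathbb E$ for the expectation when all individual observations are independent and uniform, and the actions follow a given policy. This distribution is only an accounting device. It need not be the distribution of the observations in the model.

**Lemma 4.1** *Let $\Phi_0,\Phi_1$ be scores whose sizes sum to $r$. There is a Dec-POMDP with the same actions and observations and with $4(r+3)^2+3$ states, including two states $\iota_0,\iota_1$ that have reward zero and no incoming transitions, with the following property. For each $H\ge1$ there is a $c_H>0$ such that every policy for horizon $H+1$ has value $c_H\,\mathbb E[\Phi_j]$ from $\iota_j$.*

*The data of the model lie in the field generated by the entries defining the scores.*

**Proof** After taking a direct sum, the two scores share $g$, $A_{\mathbf a}$ and $B_{\mathbf o}$, and have start vectors $v_0,v_1$. Define linear maps on $\mathbb R^r\times\mathbb R^3$ by

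$$C_{\mathbf a,\mathbf o}(y,y_0,y_1,y_{\rm out})=\big(B_{\mathbf o}(A_{\mathbf a}y+y_0v_0+y_1v_1),\ 0,\ 0,\ gA_{\mathbf a}y\big).$$

Start from the unit vector of the coordinate $y_j$, and apply $C_{\mathbf a^0,\mathbf o^1},\dots,C_{\mathbf a^H,\mathbf o^{H+1}}$. The coordinate $y_{\rm out}$ then equals $\Phi_j$.

A *signed index* is a pair $x=(l,\sigma)$ of a coordinate $l$ and a sign $\sigma=\pm1$. For $x'=(l',\sigma')$, put

$$J_{\mathbf a}(\mathbf o,x'|x)=\eta\max\{0,\ \sigma\sigma'C_{\mathbf a,\mathbf o}(l',l)\}.$$

Choose a rational $\eta>0$ so small that these numbers sum to at most one for each $x$ and $\mathbf a$.

The states are the pairs of signed indices, the states $\iota_0,\iota_1$, and an absorbing sink. The *current index* of a pair is its second entry. The current index of $\iota_j$ is the coordinate $y_j$ with sign $+1$.

From a state with current index $x$, the process moves to $(x,x')$ with probability $\sum_{\mathbf o}J_{\mathbf a}(\mathbf o,x'|x)$. With the remaining probability it moves to the sink. On entering $(x,x')$ it emits $\mathbf o$ with probability proportional to $J_{\mathbf a}(\mathbf o,x'|x)$. This depends only on the action and the new state, as required. All unspecified observation distributions are uniform.

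Fix a sequence of actions and observations. For each $l$, take the probability of producing these observations and having current index $(l,+1)$, and subtract the same probability for $(l,-1)$. Since $\max(0,z)-\max(0,-z)=z$, each step multiplies the vector of these differences by $\eta C_{\mathbf a,\mathbf o}$.

Let $G(s)=\sigma$ if $s$ has current index $(\mathrm{out},\sigma)$, and let $G(s)=0$ otherwise. Set

$$R(s,\mathbf a)=\sum_{s'}T(s'|s,\mathbf a)G(s')-G(s).$$

Then $R(\iota_j,\mathbf a)=0$, and the expected total reward from $\iota_j$ telescopes to the expectation of $G(s^{H+1})$. Summing over the observation sequences gives $(\eta|\mathcal O|)^{H+1}\mathbb E[\Phi_j]$. □

### 4.2 Every sequence of balanced tables is optimal somewhere

Put $K=q^{(m-1)n^k}$.

**Lemma 4.2** *There are scores $\Phi_0,\Phi_1$ with rational entries and total size at most $m^2(k+2)^2-3$, independent of the actions before stage $k$, such that for every $H\ge k$ the function*

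$$F_H(\lambda)=\max_{\text{delay-}k\text{ policies}}\mathbb E[\Phi_0+\lambda\Phi_1]$$

*has at least $K^{H-k+1}$ pieces on $\lambda>0$.*

The idea is that the agents' decision rules at each stage encode one digit of a number $u$, and the team earns $2\lambda u-u^2$. Later stages carry the more significant digits. This ordering is what makes it unprofitable to react to the shared observations.

**Proof** *Tables.* For $t\ge k$, let the *window* $w_i^t$ consist of the last $k$ observations of agent $i$. A *table* is a tuple $f=(f_1,\dots,f_m)$ of maps from windows to actions. At stage $t$, a delay-$k$ policy chooses a table $f^t$ as a function of $\mathbf o^1,\dots,\mathbf o^{t-k}$, and plays $a_i^t=f_i^t(w_i^t)$.

Call $f$ *balanced* if $\sum_{i=1}^m f_i(w)\equiv0\pmod q$ for every $w$. For $i<m$ and a window $w=(w_1,\dots,w_k)$, put

$$\omega_i(w)=q^{(i-1)n^k+\sum_l w_ln^{l-1}},\qquad u_i(f)=\sum_w\omega_i(w)f_i(w),\qquad u(f)=\sum_{i<m}u_i(f).$$

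By uniqueness of base-$q$ expansions, $u$ is a bijection from the balanced tables to $\{0,\dots,K-1\}$.

*The scores.* For $i<m$, define

$$X_i^t=n^k\,\omega_i(w_i^t)\,a_i^t,$$

$$Y_i^t=n^{k(m-1)}\,\omega_i(w_m^t)\,\mathbf 1\big[w_j^t=w_m^t\text{ for all }j\ne i\big]\Big(\big(-\textstyle\sum_{j\ne i}a_j^t\big)\bmod q\Big)+\sum_{j<m,\ j\ne i}X_j^t.$$

Also define

$$Z^t=n^{km}\,\mathbf 1\big[w_1^t=\dots=w_m^t\big]\,\mathbf 1\big[\textstyle\sum_{j=1}^m a_j^t\not\equiv0\pmod q\big].$$

The variable $X_i^t$ involves only agent $i$, and $Y_i^t$ involves only the other agents. Both lie in $[0,M]$, where $M=mn^{km}K$. Conditionally on $\mathbf o^1,\dots,\mathbf o^{t-k}$, the following hold.

1. The variables $X_i^t$ and $Y_i^t$ are independent, and $X_i^t$ has mean $u_i(f^t)$.
2. If $f^t$ is balanced, then $Y_i^t$ has mean $u(f^t)$ and $Z^t=0$.
3. If $f^t$ is not balanced, then $Z^t$ has mean at least $1$.

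Let $\varepsilon=1/(16mM^2)$ and $\varepsilon_t=\varepsilon^{H-t}$. Put $X_i=\sum_{t=k}^H\varepsilon_tX_i^t$, and define $Y_i$ and $Z$ in the same way. From here on, sums over $i$ run over $i<m$. The scores are

$$\Phi_1=2\sum_iX_i,\qquad\Phi_0=-\sum_iX_iY_i-3mM^2Z.\tag{4.1}$$

*Their size.* Any expression

$$\sum_{t=k}^H\varepsilon^{H-t}\,\psi(\mathbf a^t)\prod_{l=1}^k\chi_l(\mathbf o^{t-k+l})$$

is a score of size $k+2$. To see this, use a constant register $p_0=1$ and registers $p_1,\dots,p_k,y$ that start at zero. An observation simultaneously sets $p_l\leftarrow\chi_l(\mathbf o)p_{l-1}$ for all $l\ge1$. An action sets $y\leftarrow\varepsilon y+\psi(\mathbf a)p_k$.

Each $X_i$ has this form, as does $Z$, and each $Y_i$ is a sum of $m-1$ such expressions. The total size is therefore at most

$$m(k+2)+(m-1)^2(k+2)^2\le m^2(k+2)^2-3.$$

*The optimal policies.* Fix any balanced tables $f_*^k,\dots,f_*^H$, and put

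$$x_i=\sum_t\varepsilon_tu_i(f_*^t),\qquad\lambda=\sum_ix_i=\sum_t\varepsilon_tu(f_*^t).$$

Then $0\le\lambda\le2K\le M$. For an arbitrary delay-$k$ policy, let $\delta_t$ be the probability that $f^t\ne f_*^t$. We claim that

$$\mathbb E[\Phi_0+\lambda\Phi_1]\le\lambda^2-\tfrac12\sum_t\varepsilon_t^2\delta_t.\tag{4.2}$$

Write $\tilde X_i^t=X_i^t-u_i(f_*^t)$ and $\tilde Y_i^t=Y_i^t-u(f_*^t)$. Both have absolute value at most $M$. Expanding (4.1) gives

$$\Phi_0+\lambda\Phi_1=\lambda^2+\sum_tD_t-\sum_i\sum_{t\ne t'}\varepsilon_t\varepsilon_{t'}\tilde X_i^t\tilde Y_i^{t'},\tag{4.3}$$

where

$$D_t=\varepsilon_t\sum_i\big(\lambda\tilde X_i^t-x_i\tilde Y_i^t\big)-\varepsilon_t^2\sum_i\tilde X_i^t\tilde Y_i^t-3mM^2\varepsilon_tZ^t.$$

Condition on $\mathbf o^1,\dots,\mathbf o^{t-k}$. If $f^t$ is balanced, facts 1 and 2 show that the first sum has mean zero, and that $D_t$ has mean

$$-\varepsilon_t^2\big(u(f^t)-u(f_*^t)\big)^2.$$

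If $f^t$ is not balanced, fact 3 shows that the mean is at most

$$\varepsilon_t\,(mM^2+mM^2-3mM^2)\le-\varepsilon_t^2.$$

Since $u$ is integer-valued and injective on balanced tables, we obtain

$$\mathbb E[D_t]\le-\varepsilon_t^2\delta_t.\tag{4.4}$$

Now let $t<t'$. Let $\hat Y$ be the value that $\tilde Y_i^{t'}$ would take if the table $f_*^{t'}$ were used. It has mean zero, and it depends only on observations of agents other than $i$ at stages after $t'-k$. The variable $\tilde X_i^t$ depends only on the observations of agent $i$ and on joint observations up to stage $t-k$. So $\hat Y$ and $\tilde X_i^t$ are independent. Since $\hat Y\ne\tilde Y_i^{t'}$ has probability at most $\delta_{t'}$,

$$\big|\mathbb E[\tilde X_i^t\tilde Y_i^{t'}]\big|\le2M^2\delta_{t'}.$$

Exchanging the roles of agent $i$ and the other agents gives the same bound for $\mathbb E[\tilde X_i^{t'}\tilde Y_i^t]$. Moreover, $\sum_{t<t'}\varepsilon_t\le2\varepsilon\,\varepsilon_{t'}$. The expectation of the last sum in (4.3) is thus, in absolute value, at most

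$$8mM^2\varepsilon\sum_{t'}\varepsilon_{t'}^2\delta_{t'}=\tfrac12\sum_{t'}\varepsilon_{t'}^2\delta_{t'}.$$

Together with (4.4), this proves (4.2).

*The count.* If all $\delta_t$ vanish, the same computation gives the value $\lambda^2$ exactly, and $\mathbb E[\Phi_1]=2\lambda$. By (4.2), every other policy is strictly worse at $\lambda$. There are finitely many policies, so $F_H$ has slope $2\lambda$ on a neighborhood of $\lambda$. Because $1/\varepsilon>K$, the $K^{H-k+1}$ sequences of balanced tables give different values of $\lambda$, and hence different pieces. □

### 4.3 The exponent is linear in the number of states

**Theorem 4.1** *Let $m,n,q\ge2$ and let $k\ge1$ be finite. Put $c=4m^4(k+2)^4+4$ and $\ell=\lceil\log_2S\rceil$, and suppose that $S>c+\ell$. There is a Dec-POMDP with rational data, $S$ states, and $m$ agents with $q$ actions and $n$ observations each, such that for all $h>k+\ell+1$ and all $\mathbf a$,*

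$$\log N\big(Q_k^h(\cdot,\mathbf a)\big)\ge(S-c-\ell)(h-k-\ell-1)(m-1)\,n^k\log q.\tag{4.5}$$

**Proof** Apply Lemma 4.1 to the scores of Lemma 4.2. The resulting model has at most $c-1$ states. Complete it to $S$ states by adding states $s_0,s_1,\dots,s_D$ with reward zero, where $D\ge S-c$.

Name three distinct joint observations *left*, *right* and *go*. Choose a word $z_1\cdots z_D$ over {left, right} whose blocks of length $\ell$ are all different. An initial part of a de Bruijn sequence [2] has this property. The new states behave as follows, whatever the actions.

- State $s_0$ stays in place or moves to $\iota_0$, each with probability $1/2$. On arrival in $s_0$, the observation is left or right with equal probability.
- For $1\le j<D$, state $s_j$ moves to $s_{j+1}$ or to $\iota_1$, each with probability $1/2$. State $s_D$ moves to $\iota_1$. On arrival in $s_j$ with $j\ge1$, the observation is $z_j$.
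- On arrival in $\iota_0$ or $\iota_1$, the observation is go.

Restrict $b$ to the new states. Split the expected reward according to the word $w$ observed up to and including the first go. Let $p_{w,j}(b)$ be the probability of observing $w$ and entering $\iota_j$. It is linear in $b$.

The reward that follows $w$ depends, in expectation, only on actions taken at least $k$ stages after the go. By then $w$ is known to all agents. No such word is a prefix of another, so the continuations of different words can be optimized separately. Therefore

$$Q_k^h(b,\mathbf a)=\sum_wc_{H}\max_{\text{delay-}k\text{ policies}}\mathbb E\big[p_{w,0}(b)\,\Phi_0+p_{w,1}(b)\,\Phi_1\big],\tag{4.6}$$

where $H=h-1-|w|$ and the sum runs over the words with $H\ge k$. The other words contribute zero. Every term of (4.6) is PWLC.

For $1\le j\le D-\ell$, consider the word consisting of $z_{j+1}\cdots z_{j+\ell}$ followed by go. It can be produced only from $s_0$ and $s_j$. Its term in (4.6) is thus a positive multiple of $b(s_0)F_{h-\ell-2}(\lambda_j)$, where $\lambda_j$ is a positive multiple of $b(s_j)/b(s_0)$.

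The numbers $\lambda_1,\dots,\lambda_{D-\ell}$ range independently over $(0,\infty)$. By Lemma 4.2, these $D-\ell$ terms have at least $K^{(h-k-\ell-1)(D-\ell)}$ cells. Lemma 2.1 now gives (4.5). □

Comparing (3.1) with (4.5) yields the announced asymptotics.

**Corollary 4.1** *Fix $m\ge2$ and a finite $k\ge1$. Let $N^*$ be the maximum of $N(Q_k^h(\cdot,\mathbf a))$ over all joint actions and all models with $S$ states and $m$ agents, each with $q$ actions and $n$ observations. As $S$, $n$ and $h/\log S$ tend to infinity,*

$$\log N^*=(1+o(1))\,S\,h\,(m-1)\,n^k\log q,$$

*uniformly in $q\ge2$. For $k=1$ this is the worst-case size of the Q_BG-value function.*

## 5 The value function without communication

A delay $k=h-1$ amounts to no communication. Lemmas 4.1 and 4.2 therefore show that $Q_\infty^h$ can need $q^{(m-1)n^{h-1}}$ vectors with $O(m^4h^4)$ states. That model changes with the horizon, however. Here we keep the model fixed.

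By Theorem 3.1, a fixed model needs only $e^{O(h)}$ vectors for each fixed finite delay. We show that this fails without communication, and determine by how much. Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the transition and observation probabilities. It is at most the number of these probabilities.

**Theorem 5.1**

*(a) For every Dec-POMDP there is a constant $C$ such that $\log N(Q_k^h(\cdot,\mathbf a))\le Ch^{\tau+1}$ for all $h$, all $\mathbf a$ and all $k\le\infty$.*

*(b) For every integer $\tau\ge0$ there is a Dec-POMDP of transcendence degree $\tau$, with two agents and two actions each, for which $\log N(Q_\infty^h(\cdot,\mathbf a))=\Theta(h^{\tau+1})$.*

**Proof** (a) The vector of a policy is determined by the $S^2|\mathcal A|$ numbers

$$\sum_{t<h}\Pr(s^t=s,\ \mathbf a^t=\mathbf a'\mid s^0).\tag{5.1}$$

Each of them is a sum of at most $h(S|\mathcal O|)^h$ products of model probabilities. After padding with factors $1$, every product has exactly $2h$ factors. It suffices to count such sums.

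The field of the model is a finite extension of $\mathbb Q(z_1,\dots,z_\tau)$, with $z_1,\dots,z_\tau$ algebraically independent. Fix a basis of this extension, and represent each element by the matrix of multiplication by it. This representation is an injective ring homomorphism. Choose a nonzero $\Delta\in\mathbb Z[z_1,\dots,z_\tau]$ that clears the denominators in the matrices of all model probabilities.

Multiply the matrix of a number (5.1) by $\Delta^{2h}$. Its entries become integer polynomials of degree $O(h)$, with coefficients of absolute value $e^{O(h)}$. The second bound holds because the sum of the absolute values of all coefficients of a matrix is submultiplicative. There are $O(h^\tau)$ coefficients, so there are at most $\exp(O(h^{\tau+1}))$ possibilities.

(b) Take algebraically independent $z_1,\dots,z_\tau>0$. Give each agent $n=\tau+2$ observations, and let $\mu$ be the distribution on them proportional to $(1,1,z_1,\dots,z_\tau)$. Extend $\mu$ to words as a product measure. With $w_i=(o_i^1,\dots,o_i^H)$, define

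$$X=n^H\mu(w_1)\,a_1^H,\qquad Y=n^H\mu(w_2)\,a_2^H,\qquad Z=n^{2H}\mu(w_1)\,\mathbf 1[w_1=w_2,\ a_1^H\ne a_2^H].$$

Each is a score of size two, with one register for the running product and one for the output. Apply Lemma 4.1 to $\Phi_1=2X$ and $\Phi_0=-XY-Z$, and put $H=h-1$.

Without communication, $a_i^H=f_i(w_i)$ for arbitrary Boolean functions $f_1,f_2$. Put

$$u=\mu(f_1=1),\qquad u'=\mu(f_2=1),\qquad\rho=\mu(f_1\ne f_2).$$

Since $|u-u'|\le\rho$ and $u\le1$,

$$\mathbb E[\Phi_0+\lambda\Phi_1]=2\lambda u-uu'-\rho\le2\lambda u-u^2,$$

with equality when $f_1=f_2$. The optimum is therefore $\max_{u\in U}(2\lambda u-u^2)$, where $U$ is the set of $\mu$-probabilities of sets of words of length $H$. Each $u\in U$ is the unique maximizer at $\lambda=u$. So $Q_\infty^h$ has $|U|$ pieces on the segment between $\iota_0$ and $\iota_1$.

Let $L=\lfloor H/2\rfloor$. Each monomial in $z_1,\dots,z_\tau$ of degree at most $L$ is, up to a common normalizing factor, the probability of at least $2^L$ words. This is because at least $L$ positions can be filled with either of the two symbols of weight one. By algebraic independence, different choices of how many words to take for each monomial give different sums. Hence

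$$\log|U|\ge L\binom{L+\tau}{\tau}\log2=\Omega(h^{\tau+1}).$$

The probabilities of the model lie in $\mathbb Q(z_1,\dots,z_\tau)$. Part (a) gives the matching upper bound, and shows that the transcendence degree is exactly $\tau$. □

Part (b) also has a consequence for rational data. For any given $h$, we may replace the $z_j$ by nearby rationals and keep the elements of $U$ distinct. Without communication, then, there is no bound $e^{Ch}$ with $C$ depending only on the numbers of agents, states, actions and observations, even for rational models.

## A Sub-proof of the bound on sums

We show that a sum of $r\ge d$ formulas $f_1,\dots,f_r$ of level $j$ has at most $\binom rd\nu_j$ pieces. The proof uses the standard device of charging each cell to an extreme point.

**Proof** By Lemma 2.1 it suffices to count cells. Replace each $f_i(x)$ by a translate $f_i(x+t_i)$, which is again a formula of level $j$. Cells are open, so sufficiently small translations destroy none of them.

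For a set $I$ of $d$ indices and a cell $C'$ of $(f_i)_{i\in I}$, let $x(I,C')$ be the point of the closure of $C'$ nearest to the origin. This point depends only on the $t_i$ with $i\in I$. For $i\notin I$, the values of $t_i$ that put it on the boundary of a region of $f_i$ lie in finitely many hyperplanes. By Fubini's theorem, we can choose the small translations so that this happens for no $I$, $C'$ and $i\notin I$.

Now take a cell $C=C_1\cap\dots\cap C_r$, and let $x$ be the point of its closure nearest to the origin. By the optimality conditions, $-x$ is a nonnegative combination of outward normals of constraints that are active at $x$. By Carathéodory's theorem for cones, at most $d$ of these normals are needed.

Choose a set $I$ of $d$ indices whose regions supply those constraints, and put $C'=\bigcap_{i\in I}C_i$. The same optimality conditions show that $x=x(I,C')$. For each $i\notin I$, the point $x$ lies in the closure of $C_i$ but not on its boundary. So $C_i$ is the unique region of $f_i$ that contains $x$.

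Thus the pair $(I,C')$ determines $C$. There are $\binom rd$ choices of $I$ and, by Lemma 2.1, at most $\nu_j$ choices of $C'$ for each. □
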